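# Prescribing the central path of an arbitrary polytope via redundant constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can force the central path to pass near every vertex of a Klee-Minty cube. We show that the same holds for every polytope of dimension at least two and every nonzero objective. If the optimal solution is unique, the central path can be made to follow, to any accuracy, any monotone curve that ends there. We also count the inequalities. In a fixed polytope, consider interior points whose objective values are separated from each other and from the extreme values, and which are not too close to the boundary. In the worst case, leading the path through such points takes $\Delta^{-2}$ inequalities, up to factors polynomial in the separation. Here $\Delta$ is an explicit product that depends only on the objective values. For a suitably oriented regular $k$-gon, passing within $k^{-3}$ of all vertices takes $\exp(8Gk/\pi+\mathcal O(\log k))$ inequalities, where $G$ is Catalan's constant.

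## 1 Introduction

Most interior-point methods (IPMs) developed after Karmarkar's algorithm [11] follow the central path. This curve depends on the inequalities that describe the feasible set, and it moves when redundant ones are added. The effect on its starting point, the analytic center, is well known, see e.g., [6].

Deza et al. [8] used redundancy to control the whole path. They bent it along the simplex path of a Klee-Minty (KM) cube, so that it visits all $2^m$ vertices. The number of inequalities was reduced in [9], and then to $\mathcal O(m2^{2m})$ by Nematollahi and Terlaky [13]. Mut and Terlaky [12] built on that construction to show that the classical iteration bound is essentially tight for a predictor-corrector algorithm.

Other winding central paths are the planar examples of Deza et al. [10] and the tropical examples of Allamigeon et al. [1, 3]. In the opposite direction, the complexity of the path has been bounded through its algebraic degree [7] and through shadow vertex paths [2]. In each of the examples above, the polytope is designed together with the path.

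In this paper the polytope and the objective are given, and only the redundant inequalities may be chosen. We ask which curves the central path can then follow, and how many inequalities this takes. We are not aware of an earlier answer to either question.

The answer to the first question is that monotonicity of the objective is the only restriction, provided that the optimal solution is unique (Theorem 3.3). For the second, we show that $k+1$ redundant inequalities, suitably repeated, lead the path exactly through any $k$ interior points with distinct objective values (Theorem 3.1). The number of repetitions is governed by the constant $\Delta$ defined in (3) below. On every fixed polytope and for every separated list of objective values, this number is optimal in the worst case, up to polynomial factors (Theorem 4.1).

What distinguishes the KM cube is therefore its low cost. Passing within $\delta$ of its $k=2^m$ vertices takes at most $k^{2+o(1)}/\delta$ inequalities [12, Proposition 3.1]. We give three examples where, with $\delta$ polynomially small in the number $k$ of vertices, the cost is far higher:

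- For a suitably oriented regular polygon it is $(10.30\ldots)^k$, up to polynomial factors (Theorem 5.1).
- For a certain 3-polytope whose vertices form a simplex path it is $2^{\Theta(k)}$ (Theorem 6.2).
- For the undeformed $m$-cube with a random objective it is, with high probability, doubly exponential in $m$ (Theorem 6.3).

We close this section with notation. Let $P\subset\mathbb R^m$, $m\ge2$, be a full-dimensional polytope with $f$ facets and diameter $D$. Distances and the norm $|\cdot|$ are Euclidean. A *description* of $P$ of *size* $n$ is a list of affine functions $s_1,\dots,s_n$, positive on the interior of $P$, such that $P=\{y: s_i(y)\ge0 \text{ for all } i\}$. Repetitions are allowed and are counted. For $b\ne0$ we consider

$$\max\ b^Ty\quad\text{s.t.}\quad s_i(y)\ge0,\quad i=1,\dots,n. \tag{1}$$

The barrier is $F=-\sum_i\log s_i$, and the central path consists of the solutions of $\nabla F(y)=b/\mu$ for $\mu>0$. We write $F_0$ for the barrier of the description that lists each facet once. Finally, $N(P,b,\delta)$ is the least size of a description whose central path passes within distance $\delta$ of every vertex.

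## 2 Slices of a polytope and the separation constant

Rescale and shift $-b^Ty$ to an affine function $t(y)$ with $t(P)=[-1,1]$. We call $t(y)$ the *height* of $y$, so the optimal points have height $-1$. Fix $y^-,y^+\in P$ of heights $-1$ and $1$. Let $Z=b^\perp$, and let $\nabla_Z$ be the gradient projected onto $Z$.

For $|t|<1$, let $\Phi(t)$ be the minimum of $F$ on the slice of $P$ at height $t$. The minimizer is the *center* of the slice, and it is characterized by $\nabla_ZF=0$. The function $\Phi$ is strictly convex, and at a center the gradient of $F$ is $\Phi'(t)$ times the gradient of the height. Hence the central path consists of the centers with $\Phi'(t)<0$, that is, of those below the analytic center.

**Proposition 2.1.** *Every description has the following properties.*

1. *$\Phi'(t)\le n/(1-t)$.*
2. *If $y\in P$ has distance at least $\rho>0$ from the boundary, then $|\nabla s_i|\le s_i(y)/\rho$, and $s_i\le(1+D/\rho)s_i(y)$ on $P$.*
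3. *For interior $y$ and $v\in\mathbb R^m$, we have $\sum_i(\nabla s_i^Tv/s_i(y))^2\ge|v|^2/D^2$.*
4. *If $p$ is a center, $a$ is an interior point of the same height and $v\in Z$, then*

$$\sum_i\frac{\nabla s_i^Tv}{s_i(a)}=\sum_i\frac{(\nabla s_i^Tv)\,(\nabla s_i^T(p-a))}{s_i(a)\,s_i(p)}. \tag{2}$$

*Proof.* At the center $p$ of height $t$ we have
$$(1-t)\Phi'(t)=\nabla F(p)^T(y^+-p)=n-\sum_is_i(y^+)/s_i(p)\le n.$$
Part 2 holds because $s_i\ge0$ on the ball of radius $\rho$ about $y$. For part 3, some $s_i$ vanishes on the ray from $y$ in direction $v$, within distance $D$ of $y$. For part 4, subtract $\sum_i\nabla s_i^Tv/s_i(p)=0$ from the left side. □

For $t,t'\in(-1,1)$ put
$$\varrho(t,t')=\tanh\left(\tfrac12\left|\operatorname{artanh}t-\operatorname{artanh}t'\right|\right),$$
and note that $|t-t'|/4\le\varrho(t,t')<1$. For heights $t_1<\dots<t_k$ in $(-1,1)$, define

$$\Delta_j=\prod_{l\ne j}\varrho(t_j,t_l),\qquad \Delta=\min_j\Delta_j. \tag{3}$$

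This is Carleson's separation constant [5] of the points $t_j$ in the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. It enters through the next lemma, which is proved in the Appendix.

**Lemma 2.2.** *Let $0<\epsilon\le1$ and $-1+\epsilon\le t_1<\dots<t_k\le1-\epsilon$.*

1. *There are affine functions $\ell_1,\dots,\ell_k$, each at least $\sqrt\epsilon/k$ on $[-1,1]$, such that the matrix $(1/\ell_i(t_j))$ has an inverse with all entries at most $2/\Delta$ in absolute value.*
2. *Let $R(t)=\sum_{i=1}^n\beta_i/\ell_i(t)$, where $\beta_i\in\mathbb R$ and the $\ell_i$ are any affine functions with $\ell_i\ge\omega>0$ on $[-1,1]$. Then*

$$\left|\sum_{j=1}^k\frac{(-1)^j\sqrt{1-t_j^2}}{\Delta_j}R(t_j)\right|\le\frac k\omega\Big(n\sum_i\beta_i^2\Big)^{1/2}. \tag{4}$$

## 3 Redundant construction for an arbitrary polytope

Define the affine map
$$z(y)=y-\frac{1-t(y)}2\,y^--\frac{1+t(y)}2\,y^+.$$
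It takes values in $Z$, and $|z|\le D$ on $P$.

An inequality $\ell(t)\ge0$ that involves only the height moves no center. We tilt it to $\ell(t)+\gamma^Tz/h\ge0$, where $\gamma\in Z$, and repeat it $h$ times. For large $h$, this adds approximately $-\gamma/\ell(t)$ to $\nabla_ZF$. The vector $\gamma$ is arbitrary, so several such terms can be combined with any signs.

**Theorem 3.1.** *Let $\delta,\epsilon>0$. Let $p_1,\dots,p_k\in P$ have distance at least $\delta$ from the boundary and heights $-1+\epsilon\le t_1<\dots<t_k\le1-\epsilon$. Then $P$ has a description of size*

$$n\le\frac{136\,k^6fD}{\epsilon^2\delta}\,\Delta^{-2} \tag{5}$$

*whose central path contains $p_1,\dots,p_k$. It consists of the facet inequalities and copies of $k+1$ redundant inequalities.*

*Proof.* Put $r_j=\nabla_ZF_0(p_j)$ and $Q=f/\delta$. By Proposition 2.1(2), $|r_j|\le Q$. Take $\ell_1,\dots,\ell_k$ from Lemma 2.2(1), and set
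$$\omega=\frac{\sqrt\epsilon}k,\qquad \Gamma=\frac{4kQ}\Delta,\qquad h=\left\lceil\frac{2k\Gamma^2D}{Q\omega^2}\right\rceil=\left\lceil\frac{32k^5fD}{\epsilon\delta\Delta^2}\right\rceil.$$

Let $\mathcal B=\{q\in Z^k:|q_j|\le2Q\text{ for all }j\}$. For $q\in\mathcal B$, the system
$$\sum_i\gamma_i/\ell_i(t_j)=q_j,\qquad j=1,\dots,k,$$
has a unique solution $\gamma\in Z^k$. This solution is linear in $q$ and satisfies $|\gamma_i|\le\Gamma$. Since $\Gamma D/h\le\omega/2$, the affine functions
$$\sigma_i(y)=\ell_i(t(y))+\gamma_i^Tz(y)/h$$
are at least $\omega/2$ on $P$. Therefore
$$E_j(q):=\sum_i\gamma_i\left(\frac1{\ell_i(t_j)}-\frac1{\sigma_i(p_j)}\right)\quad\text{satisfies}\quad|E_j(q)|\le\frac{2k\Gamma^2D}{h\omega^2}\le Q.$$

So $q\mapsto(r_j+E_j(q))_j$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $q$. Add $h$ copies of each corresponding inequality $\sigma_i\ge0$ to the facet inequalities. The resulting barrier satisfies
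$$\nabla_ZF(p_j)=r_j-\sum_i\frac{\gamma_i}{\sigma_i(p_j)}=r_j-q_j+E_j(q)=0,$$
so every $p_j$ is a center.

The size is now $n_1=f+kh$. Add $h_0=\lceil2n_1/\epsilon\rceil$ copies of $1+t\ge0$. The centers stay where they are, and by Proposition 2.1(1) the new description has
$$\Phi'(t_j)\le\frac{n_1}{1-t_j}-\frac{h_0}{1+t_j}<0.$$
Thus all $p_j$ lie on the central path. Finally, $n\le4n_1/\epsilon$ and $n_1\le34k^6fD/(\epsilon\delta\Delta^2)$, which gives (5). □

**Corollary 3.2.** *$N(P,b,\delta)$ is finite for every $P$, every $b\neq0$ and every $\delta>0$.*

*Proof.* Choose interior points of distinct heights within $\delta$ of the vertices, and apply Theorem 3.1. □

The same inequalities also control the path between prescribed points. A continuous curve $\pi:[0,1]\to P$ is *monotone* if its height is nonincreasing. In the next theorem, the central path includes its two endpoints and is parametrized as a monotone curve.

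**Theorem 3.3.** *Suppose that (1) has a unique optimal solution $y^-$. A continuous curve in $P$ is a uniform limit of central paths of descriptions of $P$ if and only if it is monotone and ends at $y^-$.*

*Proof.* Both conditions are preserved under uniform limits, so they are necessary.

Conversely, let $\pi$ satisfy them and let $\delta>0$. Take an interior point $o$ and a small $\eta>0$, and replace $\pi(\tau)$ by $(1-\eta)\pi(\tau)+\eta((1-\tau)o+\tau y^-)$. The new curve has strictly decreasing height and is interior except at its end. Write it as $p(t)$, where $t\in[-1,t^*]$ is the height and $t^*<1$. Choose $t_*\in(-1,t^*)$ so that the part of $P$ below height $t_*$ has diameter less than $\delta$.

The function $r(t)=\nabla_ZF_0(p(t))$ is continuous on $[t_*,t^*]$, and $p(t)$ minimizes $F_0-r(t)^Tz$ on its slice. The functions $1/(\alpha+t)$, $\alpha\ge2$, span a dense subspace of $C[-1,1]$. Indeed, differentiation in $\alpha$ shows that its closure contains all positive powers of $1/(3+t)$, and the Stone-Weierstrass theorem applies. Hence, for any $\zeta>0$, there are finitely many $\alpha_i\ge2$ and $\gamma_i\in Z$ with
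$$\Big|r(t)-\sum_i\frac{\gamma_i}{\alpha_i+t}\Big|\le\frac{\zeta}{2D}\qquad\text{on }[t_*,t^*].$$

Add to the facets $h$ copies of each inequality $\alpha_i+t+\gamma_i^Tz/h\ge0$. For large $h$ these are redundant. Moreover, on each slice with $t\in[t_*,t^*]$, the barrier differs from $F_0-r(t)^Tz$ by a constant plus a function bounded by $\zeta$. By Proposition 2.1(3), $\nabla^2F_0\succeq D^{-2}I$. The center is therefore within $2D\sqrt\zeta$ of $p(t)$, which is less than $\delta$ for small $\zeta$.

It remains to place the analytic center. Add $h_+$ copies of $1+t\ge0$ and $h_-$ copies of $1-t\ge0$. This moves no center, and it adds $-h_+\log(1+t)-h_-\log(1-t)$ to $\Phi$. As $h_\pm\to\infty$ with a fixed ratio, the minimizer of $\Phi$ tends to $(h_+-h_-)/(h_++h_-)$. So we can give the analytic center a height $\bar t\in(t_*,t^*)$ such that $p([\bar t,t^*])$ has diameter less than $\delta$. For every $t\in[-1,t^*]$, the point of height $\min(t,\bar t)$ on the central path is then within $2\delta$ of $p(t)$. □

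In particular, when the optimal solution is unique, the path taken by the simplex method under any terminating pivot rule is a limit of central paths.

## 4 A worst-case lower bound for the number of inequalities

We now show that the factor $\Delta^{-2}$ in (5) is necessary, even if the points only have to be met approximately. Call $t_1<\dots<t_k$ *$\epsilon$-separated* if consecutive terms of $-1,t_1,\dots,t_k,1$ increase by at least $\epsilon$. This implies $k\le2/\epsilon$.

**Theorem 4.1.** *Fix $P$ and $b\ne0$, and let $\epsilon$ be sufficiently small in terms of $P$ and $b$. For any $\epsilon$-separated heights $t_1,\dots,t_k$, there are points $p_j\in P$ of height $t_j$, at distance at least $\epsilon^3$ from the boundary, with the following property. Every description whose central path passes within $\epsilon^{2m+11}$ of all $p_j$ has size*
$$n\ge\epsilon^{4m+16}\Delta^{-2}.$$

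For the same points, Theorem 3.1 gives a description of size $\mathcal O(\epsilon^{-11}\Delta^{-2})$.

*Proof.* The positive constants $c$ and $C$ below depend only on $P$ and $b$. If $k<2m$, then $\Delta\ge(\epsilon/4)^{2m}$ and the bound is trivial. Assume $k\ge2m$.

*Choice of indices.* We first find a set $J$ of $m-1$ indices such that

$$\prod_{l\notin J}\varrho(t_j,t_l)\le(4/\epsilon)^{2m}\Delta\qquad\text{for all }j\in J. \tag{6}$$

Let $\Delta_{j_0}=\Delta$ and $J'=\{l:|l-j_0|\le m-2\}$, and put $u_l=\operatorname{artanh}t_l$. The function
$$U(u)=\sum_{l\notin J'}\log\coth(|u-u_l|/2)$$
is convex on the interval spanned by the $u_l$ with $l\in J'$. So $U\ge U(u_{j_0})$ on at least one side of $u_{j_0}$. If one side has fewer than $m-2$ indices, then all $l\notin J'$ lie on the other side, and $U$ increases in that direction. In either case there is a set $J\subset J'$ of $m-1$ consecutive indices with $U(u_j)\ge U(u_{j_0})$ for $j\in J$. Since $e^{-U(u_{j_0})}\le(4/\epsilon)^{2m}\Delta$, this proves (6).

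*Choice of points.* Fix an interior point $o$ of height $0$ and put $\eta=\epsilon^2/4$. Let $a(t)$, $|t|\le1-\eta$, be the point of height $t$ on the segment joining the two points $(1-\eta)y^\pm+\eta o$. For small $\epsilon$, this segment has distance at least $3\epsilon^3$ from the boundary. Let $(e_j)_{j\in J}$ be an orthonormal basis of $Z$, and set
$$p_j=a(t_j)+\epsilon^3e_j\quad(j\in J),\qquad p_l=a(t_l)\quad(l\notin J).$$

*The estimate.* Put $\tau=\epsilon^{2m+11}$. Consider a description with centers $\tilde p_l$, of heights $\tilde t_l$, such that $|\tilde p_l-p_l|\le\tau$. Scale the inequalities so that $s_i(o)=1$. By Proposition 2.1(2), $c\epsilon^3\le s_i\le C$ on the segment and at all $\tilde p_l$.

Choose $j\in J$ to maximize $M=\sum_i(\nabla s_i^Te_j)^2$. Then $M\ge D^{-2}$, and $\sum_i(\nabla s_i^Tv)^2\le mM|v|^2$ for all $v\in Z$. Let
$$R(t)=\sum_i\frac{\nabla s_i^Te_j}{s_i(a(t))}.$$
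The vector $\tilde p_l-a(\tilde t_l)\in Z$ is within $C\tau$ of $p_l-a(t_l)$. Hence (2) and the Cauchy-Schwarz inequality give

$$R(\tilde t_j)\ge c\epsilon^3M,\qquad |R(\tilde t_l)|\le C\tau\epsilon^{-6}M\quad(l\notin J). \tag{7}$$

We apply (4) in the variable $t/(1-\eta)$, with the nodes $\hat t_l=\tilde t_l/(1-\eta)$ for $l=j$ and for $l\notin J$. Passing from $t_l$ to $\hat t_l$ changes each difference $u_l-u_{l'}$, and hence each value of $\varrho$, by a factor $1+\mathcal O(\epsilon)$. As $k\le2/\epsilon$, products of these values change by bounded factors.

For the new nodes, the product (3) at $\hat t_j$ is thus at most $C\epsilon^{-2m}\Delta$, by (6). All other products are at least $c\Delta$. Also $1-\hat t_j^{\,2}\ge\epsilon/2$. Now (4) and (7) yield
$$\left(c\,\epsilon^{2m+7/2}-C\tau\epsilon^{-7}\right)\frac M\Delta\le C\epsilon^{-4}\sqrt{nM}.$$
Since $\tau\epsilon^{-7}=\epsilon^{2m+4}$ and $M\ge D^{-2}$, we obtain $n\ge c\,\epsilon^{4m+15}\Delta^{-2}$. This implies the claim for small $\epsilon$. □

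**Remark 4.2.** Exact interpolation can also require $k$ *distinct* inequalities. Put $k-1$ points on the segment and displace the last one in a direction $v\in Z$. By (2), the rational function $\sum_i\nabla s_i^Tv/s_i(a(t))$ vanishes at $k-1$ heights but not at the last. The degree of its numerator is less than the number of distinct inequalities. Theorem 3.1 uses at most $f+k+1$.

## 5 The exact exponential rate for regular polygons

Let $\theta_j=(2j-1)\pi/(2k)$. The points $v_j=(\cos\theta_j,(-1)^j\sin\theta_j)$, $j=1,\dots,k$, are the vertices of a regular polygon $P_k$. We take $b=(-1,0)^T$. Let $G=0.9159\ldots$ be Catalan's constant.

**Theorem 5.1.** *As $k\to\infty$,*
$$\log N(P_k,b,k^{-3})=\frac{8G}\pi\,k+\mathcal O(\log k).$$

*Proof.* We first compute $\Delta$. Consider nodes $\cos\phi_j=\cos\theta_j+\mathcal O(k^{-2})$, with $0<\phi_j<\pi$, that are $\Omega(k^{-3})$-separated. A bounded number of indices may be omitted. Then $\phi_j=j\pi/k+\mathcal O(1/k)$, and
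$$\varrho(\cos\psi,\cos\phi)=\frac{|\sin((\psi-\phi)/2)|}{\sin((\psi+\phi)/2)}.$$

Compare the sums of the logarithms of the two sines with the corresponding integrals. The $\mathcal O(1)$ nodes within $\mathcal O(1/k)$ of a singularity contribute an error $\mathcal O(\log k)$. A node at distance of order $r/k$ contributes an error $\mathcal O(1/r)$. Hence $\log(1/\Delta_j)=kV(\phi_j)+\mathcal O(\log k)$ uniformly in $j$, where
$$V(\psi)=\frac1\pi\int_0^\pi\log\frac{\sin((\psi+\phi)/2)}{|\sin((\psi-\phi)/2)|}\,d\phi.$$
We have $V(0)=0$ and $V'(\psi)=\frac2\pi\log\cot(\psi/2)$. So the maximum of $V$ is $V(\pi/2)=4G/\pi$, and

$$\log(1/\Delta)=\frac{4G}\pi\,k+\mathcal O(\log k). \tag{8}$$

For the upper bound, apply Theorem 3.1 to $p_j=(1-k^{-3})v_j$. Their heights satisfy (8), and all other factors in (5) are polynomial in $k$.

For the lower bound, take centers $p_j$ within $k^{-3}$ of $v_j$ for $4\le j\le k-3$, and scale so that $s_i(0)=1$. Let $a(t)=(t\cos(2\pi/k),0)$ for $|t|\le1$. By Proposition 2.1(2), $s_i=\mathcal O(1)$ on $P_k$ and $s_i(a(t))=\Omega(k^{-2})$.

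Write $p_j=a(\hat t_j)+(0,z_j)$. For large $k$, the nodes $\hat t_j$ decrease with $j$, are $\Omega(k^{-2})$-separated and satisfy (8). The $z_j$ alternate in sign, and $|z_j|\ge1/k$. Put
$$\beta_i=\partial s_i/\partial y_2,\qquad M=\sum_i\beta_i^2\ge\tfrac14,\qquad R(t)=\sum_i\frac{\beta_i}{s_i(a(t))}.$$
By (2), $R(\hat t_j)$ has the sign of $z_j$ and absolute value $\Omega(M/k)$. All terms on the left of (4) therefore have the same sign. Keeping only the term with $\Delta_j=\Delta$ gives
$$\frac M{k^2\Delta}=\mathcal O\big(k^3\sqrt{nM}\big).$$
Hence $n=\Omega(k^{-10}\Delta^{-2})$, and (8) completes the proof. □

## 6 Lower bounds for a simplex path and for the undeformed cube

The tour in Section 5 crosses the interior of the polygon, whereas the KM construction follows edges. In this section we show that neither following edges nor being a cube accounts for the low cost of that construction. The tool is that, over some range of heights of order $1/\log n$, the central path stays essentially on one side of a hyperplane.

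**Proposition 6.1.** *Let $K\ge1$. Suppose that $-P\subset KP$ and that the points $\pm a\in P$ have heights $\pm1$. Consider a description of size $n$ that has a center $p^0$ with $|t(p^0)|\le1/8$ and $|p^0-t(p^0)a|\ge D/K$. Then there are $t_0\in[-1/4,1/4]$ and a linear function $g$, with $g(a)=0$ and $\max_P|g|=1$, such that every center $p$ satisfies*

$$g(p)\ge-C\,|t(p)-t_0|\log n. \tag{9}$$

*The constant $C$ depends only on $K$.*

*Proof.* All constants in this proof depend only on $K$. The origin is interior, so we may scale to $s_i(0)=1$. Then $-1\le\nabla s_i^Ty\le K$ on $P$, and $|\nabla s_i^Ta|\le1$. Give linear functions the norm $\|g\|=\max_P|g|$, and define the linear function
$$R_t(y)=\sum_i\frac{\nabla s_i^T(y-t(y)a)}{1+t\,\nabla s_i^Ta}.$$
It vanishes at $a$, and its Taylor coefficients in the parameter $t$ have norm at most $(K+1)n$. By (2), $R_{t(p)}(p)\ge0$ for every center $p$. Together with Proposition 2.1(3), equation (2) also gives $\|R_{t(p^0)}\|\ge c>0$.

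Let $d=\lceil C_1\log n\rceil$ with $C_1$ large, and put
$$W_t=(1-4t^2)^dR_t,\qquad M=\max_{|t|\le1/2}\|W_t\|.$$
Then $M\ge c(15/16)^d$, while $\|W_t\|=\mathcal O(n(3/4)^d)<M$ for $1/4\le|t|\le1/2$. So the maximum is attained at some $t_0$ with $|t_0|\le1/4$.

Replacing $R_t$ by its Taylor polynomial of degree $d$ changes $W_t$ and its derivative on $[-1/2,1/2]$ by $\mathcal O(nd2^{-d})\le M$. The result is a polynomial of degree at most $3d$ and norm at most $2M$. Bernstein's inequality [4] states that a real polynomial $q$ of degree $r$ satisfies $|q'(x)|\le r(1-x^2)^{-1/2}\max_{[-1,1]}|q|$ for $|x|<1$. Applying it for each $y\in P$, we get $\|dW_t/dt\|=\mathcal O(dM)$ for $|t|\le3/8$.

Take $g=W_{t_0}/M$. If $|t(p)|\le3/8$, then (9) follows from $W_{t(p)}(p)\ge0$. Otherwise it follows from $g(p)\ge-1$. □

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let the height be the first coordinate. With $\zeta=\exp(2\pi\mathrm i/3)$, let $H_k$ be the convex hull of the points
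$$v_j=\big(t_j,\ (1-t_j^2)\zeta^j\big),\qquad t_j=-1+2j/k,\quad j=0,\dots,k.$$

**Theorem 6.2.** *For large $k$, the sequence $v_k,\dots,v_0$ is a monotone edge path through all vertices of $H_k$, and $\log N(H_k,b,1/k)=\Theta(k)$.*

*Proof.* Let $\alpha=(t_j+t_{j+1})/2$. At $v_l$, the linear function $(t,z)\mapsto\alpha t+\langle\zeta^j+\zeta^{j+1},z\rangle$ is at most $\alpha t_l+(1-t_l^2)/2$, with equality for $l=j,j+1$. This bound is largest exactly for those two indices. Hence $v_jv_{j+1}$ is an edge.

For large $k$, the polytope contains a fixed ball about the origin, lies in the unit ball, and has at most $2k$ facets. Apply Theorem 3.1 to the points $(1-1/k)v_j$. Here
$$\Delta_j\ge\frac{j!\,(k-j)!}{(4k)^k}\ge(8e)^{-k},$$
which gives the upper bound.

For the lower bound, Proposition 6.1 applies with $a=v_k$, an absolute constant $K$, and $p^0$ near a middle vertex. We have $g(t,z)=\langle u,z\rangle$ with $|u|\ge1$. Among the three vertices closest in height to the number $t_0$ of that proposition, one has $\langle u,\zeta^j\rangle\le-|u|/2$. A center $p$ within $1/k$ of this vertex satisfies $g(p)\le-1/4$ and $|t(p)-t_0|=\mathcal O(1/k)$. By (9), $\log n=\Omega(k)$. □

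**Theorem 6.3.** *Let $w_1,\dots,w_m$ be independent and uniform on $[1,2]$. There are absolute constants $c,C>0$ such that, with probability tending to one as $m\to\infty$,*
$$2^{cm}\le\log N\big([-1,1]^m,-w,2^{-m}\big)\le Cm2^m.$$

*Proof.* Let $e$ be the all-one vector. The height is $t(y)=w^Ty/w^Te$, and $|t(y)|\le\|y\|_\infty$.

Two given vertices have heights within $8^{-m}$ of each other with probability at most $2m8^{-m}$. So with probability tending to one, this happens for no pair. Apply Theorem 3.1 to the vertices multiplied by $1-2^{-m}/m$. Then $\log(1/\Delta)=\mathcal O(m2^m)$, which proves the upper bound.

For the lower bound, assume the conclusion of Lemma 8.1, with its exponentially small $\eta\ge2^{-m}$. Taking $y=0$ there gives a vertex $v$ with $|t(v)|\le\eta$. A center near this vertex serves as $p^0$ in Proposition 6.1, with $a=e$ and $K=4$. We obtain $t_0$ and $g(y)=u^Ty$, where $\|u\|_1=1$ and $u^Te=0$.

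Put $y'=-\operatorname{sign}(u)/8$ and $y=y'+(t_0-t(y'))e$. Then $\|y\|_\infty\le1/2$, $t(y)=t_0$ and $g(y)=-1/8$. By Lemma 8.1, some vertex $v$ has $|t(v)-t_0|\le\eta$ and $g(v)\le-1/8+o(1)$. For large $m$, a center $p$ within $2^{-m}$ of $v$ has $|t(p)-t_0|\le2\eta$ and $g(p)\le-1/16$. By (9), $\log n=\Omega(1/\eta)$. □

## 7 Conclusion and future work

When the optimal solution is unique, the shape of a polytope places no restriction on the limits of its central paths beyond monotonicity. For separated heights in a fixed polytope, the worst-case number of inequalities is $\Delta^{-2}$ up to polynomial factors, and $\Delta$ does not depend on the polytope.

Our lower bound concerns the worst choice of points at the given heights. Particular choices can be cheaper, as points that already lie on the central path of the facet description show. Future work could determine the cost of an individual configuration, and in particular characterize the simplex paths whose cost is polynomial in their length. We have not proved new iteration bounds. Such a characterization would indicate which polytopes can replace the KM cube in the argument of [12].

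## 8 Appendix

The proof of Lemma 2.2 uses classical tools of rational approximation: the Blaschke product that appears in Newman's work [14], and the associated rational Chebyshev functions, see [4].

*Proof of Lemma 2.2.* Put $\xi_j=\sqrt{(1+t_j)/(1-t_j)}$, so that $\varrho(t_j,t_l)=|\xi_j-\xi_l|/(\xi_j+\xi_l)$. For $\lambda>0$ let
$$\ell_\lambda(t)=\frac{1+t}\lambda+\lambda(1-t),\qquad\vartheta_j(\lambda)=2\arctan\frac\lambda{\xi_j},\qquad\vartheta=\sum_j\vartheta_j.$$
Every affine function that is positive on $[-1,1]$ is a positive multiple of some $\ell_\lambda$. Moreover,

$$\frac{\sqrt{1-t_j^2}}{\ell_\lambda(t_j)}=\frac{\xi_j\lambda}{\xi_j^2+\lambda^2}=\frac12\sin\vartheta_j(\lambda). \tag{10}$$

The function $B(x)=\prod_j(\xi_j-x)/(\xi_j+x)$ satisfies
$$B(-x)=1/B(x),\qquad B(\mathrm i\lambda)=\exp(-\mathrm i\vartheta(\lambda)),\qquad B'(\xi_j)=(-1)^j\frac{\Delta_j}{2\xi_j}.$$

*Part 1.* Since $\vartheta$ increases from $0$ to $k\pi$, we may define $\lambda_1<\dots<\lambda_k$ by $\vartheta(\lambda_i)=(i-\frac12)\pi$. Let $\ell_i=\ell_{\lambda_i}$. From $\arctan x\le x$ we get $\lambda_1\ge\pi\xi_1/(4k)$ and $\lambda_k\le4k\xi_k/\pi$. Since $\epsilon/2\le\xi_j^2\le2/\epsilon$, it follows that on $[-1,1]$
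$$\ell_i\ge2\min(\lambda_i,1/\lambda_i)\ge\sqrt\epsilon/k.$$

The even rational function $T=B+1/B$ has degree $2k$, and $T(\mathrm i\lambda)=2\cos\vartheta(\lambda)$. Its zeros are therefore exactly the points $\pm\mathrm i\lambda_i$. The function
$$L_j(x)=\frac{2\xi_j}{B'(\xi_j)\,(x^2-\xi_j^2)\,T(x)}$$
equals $1$ at $\xi_j$ and $0$ at the other $\xi_l$. It is even, vanishes at infinity, and has only the simple poles $\pm\mathrm i\lambda_i$. Thus $L_j(x)=\sum_ic_{ij}/(x^2+\lambda_i^2)$. Letting $x\to\mathrm i\lambda_i$ along the imaginary axis gives
$$|c_{ij}|=\frac{4\xi_j^2\lambda_i}{\Delta_j(\xi_j^2+\lambda_i^2)\,\vartheta'(\lambda_i)}\le\frac{2\xi_j\lambda_i}{\Delta_j},$$
because $\vartheta'(\lambda)\ge\vartheta_j'(\lambda)=2\xi_j/(\xi_j^2+\lambda^2)$. By (10), the inverse of $(1/\ell_i(t_j))$ has the entries $c_{ij}\sqrt{1-t_j^2}/(\xi_j\lambda_i)$. These are at most $2/\Delta$ in absolute value.

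*Part 2.* The function $1/B-B$ is odd and vanishes at infinity. Its partial fraction expansion is
$$\frac1{B(x)}-B(x)=\sum_j\frac{(-1)^j}{\Delta_j}\,\frac{4\xi_jx}{x^2-\xi_j^2}.$$
At $x=\mathrm i\lambda$ this reads $\sin\vartheta=\sum_j(-1)^{j-1}\Delta_j^{-1}\sin\vartheta_j$. We also have $|\sin\vartheta|\le\sum_j\sin\vartheta_j$. By (10), every affine $\ell$ with $\ell\ge\omega$ on $[-1,1]$ therefore satisfies
$$\left|\sum_j\frac{(-1)^j\sqrt{1-t_j^2}}{\Delta_j\,\ell(t_j)}\right|\le\sum_j\frac{\sqrt{1-t_j^2}}{\ell(t_j)}\le\frac k\omega.$$
Apply this to each $\ell_i$, multiply by $|\beta_i|$ and sum. The Cauchy-Schwarz inequality gives (4). □

The last lemma is a local limit estimate, proved by the usual Fourier argument.

**Lemma 8.1.** *Let $w$ be as in Theorem 6.3. There is an absolute constant $q\in[1/2,1)$ such that, for $\eta=q^{m/2}$, the following holds with probability tending to one. Every $y\in[-1/2,1/2]^m$ is within $\ell_\infty$-distance $\mathcal O(m^{-1/2})$ of a convex combination of vertices $v\in\{-1,1\}^m$ with $|w^T(v-y)|\le\eta$.*

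*Proof.* Let $B_j(\omega)=(1-\frac34\sin^2(\omega w_j))^{1/2}\in[1/2,1]$. For $|\omega|\ge1$, the mean of $\sin^2(\omega w_j)$ over $w_j$ is at least $(1-\sin1)/2$. So the mean of $B_j(\omega)$ is at most an absolute constant $q<1$.

The kernel $\chi(x)=\eta^{-1}\max(0,1-|x|/\eta)$ has a Fourier transform with $0\le\hat\chi\le1$ and $\int\hat\chi=2\pi/\eta$. By independence and Markov's inequality,

$$\int_{|\omega|\ge1}\hat\chi(\omega)\prod_jB_j(\omega)\,d\omega\le\frac1m \tag{11}$$

holds with probability at least $1-2\pi mq^{m/2}$. Fix such a $w$.

Given $y$, let $v$ be a random vertex with independent coordinates and mean $y$. Put $S=w^T(v-y)$, which has variance $\sigma^2=\Theta(m)$. Let $\varphi_j$ be the characteristic function of $w_j(v_j-y_j)$. Then
$$|\varphi_j|^2=1-(1-y_j^2)\sin^2(\omega w_j)\le B_j^2,\qquad \mathbb E\chi(S)=\frac1{2\pi}\int\hat\chi\prod_j\varphi_j\,d\omega.$$

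On $|\omega|\le1$ we have $\prod_jB_j\le\exp(-cm\omega^2)$ for an absolute $c>0$, and $\hat\chi\to1$ uniformly. Near zero, $\prod_j\varphi_j=\exp(-\sigma^2\omega^2/2+\mathcal O(m|\omega|^3))$. Together with (11), these facts give
$$\mathbb E\chi(S)=\frac{1+o(1)}{\sigma\sqrt{2\pi}},$$
uniformly in $y$.

In the corresponding formula for $\mathbb E[(v_j-y_j)\chi(S)]$, the factor $\varphi_j$ is replaced by $\mathbb E[(v_j-y_j)\exp(\mathrm i\omega w_j(v_j-y_j))]$. Its modulus is at most $\min(1,2|\omega|)\le2B_j\min(1,2|\omega|)$. Using (11) again,
$$\big|\mathbb E[(v_j-y_j)\chi(S)]\big|=\mathcal O\left(\int|\omega|\exp(-cm\omega^2)\,d\omega+\frac1m\right)=\mathcal O\left(\frac1m\right).$$
The point $\mathbb E[v\chi(S)]/\mathbb E\chi(S)$ is the required convex combination. □
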